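# A note on the smallest possible bias of effective dose estimates in quantal bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the bias of a nonparametric estimate of the effective dose $\mathrm{ED}_\alpha$ can be reduced if a larger variance is accepted. The dose response curve is Hölder smooth of order $\beta\ge1$, its slope is bounded away from zero, and $\mathrm{ED}_\alpha$ is an interior dose. For regular fixed designs we find the exact order of the smallest worst-case bias at every variance level between the minimax one and a power of $n$. The usual trade-off holds until the bias equals the $\beta$-th power of the minimax rate. After that only logarithmic gains are possible. For $\beta=2$ the smallest bias of an estimate with values in the dose range is of exact order $n^{-4/5}(\log n)^{-6/5}$. As a consequence, an average of estimates from $M$ assays with the same regular design of size $n$ can attain the rate of one assay of size $nM$ if and only if $M=O(n^{\beta-1})$.

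AMS Subject Classification: 62G05, 62G20, 62C20, 62P10

Keywords and Phrases: Binary response model, effective dose level, bias-variance trade-off, undersmoothing, divide and conquer

## 1 Introduction

In a quantal bioassay $n$ subjects receive doses $x_1,\dots,x_n\in[0,1]$, and one records whether each of them reacts. The responses are independent with

$$P(Y_i=1)=p(x_i)=1-P(Y_i=0),\qquad i=1,\dots,n,\tag{1.1}$$

where $p$ is strictly increasing. The experiment is usually summarized by an estimate of the effective dose

$$\theta(p)=\mathrm{ED}_\alpha=p^{-1}(\alpha)=\int_0^1 I\{p(x)\le\alpha\}\,dx .\tag{1.2}$$

When such summaries from many laboratories are averaged, the variance decreases and the bias remains. It is therefore of interest how small the bias can be made.

Müller and Schmitt (1988) estimated $\mathrm{ED}_\alpha$ by inverting a kernel estimate. Dette, Neumeyer and Pilz (2003) instead inserted a local linear estimate with bandwidth $h_r$ in the integral (1.2) and smoothed the indicator with a second bandwidth $h_d$. For twice differentiable curves their bias is of order $h_r^2$, and they suggest undersmoothing to make it negligible. However, their conditions $h_d=o(h_r)$ and $nh_rh_d^2\to\infty$ keep $h_r^2$ above the order $n^{-2/3}$. The same order appears for isotonic regression. Dai, Song, Barber and Raskutti (2020) showed that its worst-case bias is $n^{-\beta/3}$, up to logarithms, for smoothness $1\le\beta\le2$. For the inverse of the isotonic estimate, Banerjee, Durot and Sen (2019) proved the bound $o(n^{-1/2})$ for sufficiently smooth curves and used it to study averages.

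These results concern particular estimates. Bounds valid for all estimates were given by Low (1995) and Derumigny and Schmidt-Hieber (2023) [see also Liu and Brown (1993) on the nonexistence of unbiased estimates]. For the value of a $\beta$-smooth regression function at a point, a variance $v$ forces a bias of order $(nv)^{-\beta}$. Undersmoothing attains this order all the way down to $n^{-\beta}$. To our knowledge it has not been asked whether the same is true for the effective dose.

In this note we show that it is not. We also show that $n^{-2/3}$ is not the limit for $\beta=2$. Put

$$r_n=n^{-\beta/(2\beta+1)},\qquad \gamma=\frac{\beta+1}{2\beta+1},\qquad 
b_n(v)=\Big[\frac1{nv}+\frac{r_n}{\{\log(e+nr_nv)\}^{\gamma}}\Big]^{\beta}.\tag{1.3}$$

In Section 2 we consider regular fixed designs and $\beta$-smooth curves, $\beta\ge1$, with slope bounded from below and an interior effective dose. We prove that $b_n(v)$ is the exact order of the smallest worst-case bias, for $v$ between a multiple of $r_n^2$ and any power of $n$. The optimal order is attained by adding correction terms to the estimate of Dette, Neumeyer and Pilz (2003). The lower bound holds for every fixed design and for independent random doses. In Section 3 we derive the exact order of the error of the best average over several assays. We also show that a dependent random design escapes the lower bound. All proofs are given in the Appendix.

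Several of our tools come from the theory of nonlinear functionals. Approximating a nonsmooth function by a band-limited one, and using polynomials for lower bounds, goes back to Lepski, Nemirovski and Spokoiny (1999) [see also Cai and Low (2011)]. Taylor corrections with independent factors are used by Nemirovski (2000) and Koltchinskii and Li (2023). Truncated products over several resolution levels appear in Smolyak (1963), Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Two steps are specific to the effective dose: a perturbation on two scales in the lower bound, and an integration by parts along the increasing curve, which avoids logarithmic losses in the upper bound.

## 2 Effective dose estimation with minimal bias

Fix $\alpha\in(0,1)$, $\beta\ge1$, $L\ge1$ and $0<\lambda<\alpha_0:=\min(\alpha,1-\alpha)$, and put $m=\lceil\beta\rceil-1$. Let $\mathcal P$ be the class of $m$ times differentiable functions $p:[0,1]\to[0,1]$ such that $p(1/4)\le\alpha\le p(3/4)$, $|p^{(\nu)}|\le L$ for $1\le\nu\le m$, and

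$$|p^{(m)}(y)-p^{(m)}(x)|\le L(y-x)^{\beta-m},\qquad p(y)-p(x)\ge\lambda(y-x)\qquad(x<y).$$

We call the design *regular* if

$$\int_0^{x_i}f(t)\,dt=\frac in,\qquad i=1,\dots,n,\tag{2.1}$$

for a density $f$ on $[0,1]$ that is bounded away from zero and infinity. The quantity of interest is

$$B_n(v)=\inf\Big\{\sup_{p\in\mathcal P}|E_pT-\theta(p)|\ :\ \sup_{p\in\mathcal P}\mathrm{Var}_p(T)\le v\Big\},\tag{2.2}$$

where $T$ ranges over all real-valued, possibly randomized, estimates.

Let $\phi$ be an even, infinitely differentiable function with $0\le\phi\le1$, which equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Unless stated otherwise, constants depend only on $\alpha,\beta,L,\lambda,\phi$ and the bounds for $f$. We use

$$K_r=\phi,\qquad K_d(u)=\frac1{2\pi}\int\phi(t)e^{itu}dt,\qquad 
\Psi(y)=\frac1{h_d}\int_{-\infty}^{\alpha}K_d\Big(\frac{y-u}{h_d}\Big)du .$$

The kernel $K_d$ decreases faster than any power and integrates to one, and its moments of positive order vanish.

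Let $\tilde p$ be the local polynomial estimate of degree $m$ with kernel $K_r$ and bandwidth $h_r$, computed from the observations with odd index. Since $\Psi$ is an entire function,

$$\int_0^1\Psi(p(x))\,dx=\sum_{k=0}^\infty S_k,\qquad 
S_k=\frac1{k!}\int_0^1\Psi^{(k)}(\tilde p(x))\{p(x)-\tilde p(x)\}^k dx .\tag{2.3}$$

The left-hand side equals $\theta(p)+O(h_d^\beta)$. The term $S_0$ is an estimate of the type proposed by Dette, Neumeyer and Pilz (2003). We estimate the other terms as well.

For each $k\ge1$ split the even indices into the sets $I_{k,s}=\{i: i\equiv2s \bmod 2k\}$, $s=1,\dots,k$. For $j\ge0$ let $\hat p^{k,s}_j$ be the local polynomial estimate computed from $I_{k,s}$ with bandwidth $\eta_j=2^{-j}h_r$. Put $\hat p^{k,s}_{-1}=\tilde p$ and $D^{k,s}_j=\hat p^{k,s}_j-\hat p^{k,s}_{j-1}$, and define

$$\hat S_k=\frac1{k!}\int_0^1\Psi^{(k)}(\tilde p(x))\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{s=1}^kD^{k,s}_{j_s}(x)\,dx .\tag{2.4}$$

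The restriction on $j_1+\dots+j_k$ excludes products of several very noisy factors.

If $\beta>1$, let $\Omega$ be the event that $\tilde p'\ge\lambda/2$ and $|\tilde p''|\le1/h_r$ on $[0,1]$, and that $|\tilde p(x)-\alpha|\ge\lambda/8$ for $x=0,1$. If $\beta=1$, let $\Omega$ be the whole sample space. Put

$$\theta^*=S_0+\sum_{k=1}^{\bar k}\hat S_k\ \text{ on }\Omega,\qquad \theta^*=\tfrac12\ \text{ otherwise},\qquad 
\hat\theta=\min\{1,\max\{0,\theta^*\}\}.\tag{2.5}$$

The tuning parameters depend on a number $\ell$ and satisfy

$$1\le\ell\le\kappa\log n,\qquad h_r=(\ell/n)^{1/(2\beta+1)},\qquad h_r^\beta/\ell\le h_d\le h_r,\tag{2.6}$$

$$J=\lceil\log_2(e^{A\ell}h_r/h_d)\rceil,\qquad \bar k=\lceil(\log n)^2\rceil .\tag{2.7}$$

Our first result bounds the bias and variance of this estimate.

**Lemma 2.1.** *Assume that the design is regular. There are positive constants $A,\kappa,C,n_0$ such that, for $n\ge n_0$, all choices satisfying (2.6) and (2.7), and all $p\in\mathcal P$,*

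$$|E_p\hat\theta-\theta(p)|\le Ch_d^\beta,\qquad \mathrm{Var}_p(\hat\theta)\le\frac{e^{C\ell}}{nh_d}.$$

The next theorem shows that no estimate achieves a better order.

**Theorem 2.2.** *(a) Let the doses be independent random variables in $[0,1]$ with arbitrary distributions not depending on $p$. In particular, any fixed design is allowed. There is a constant $c>0$, not depending on the design, such that for all $n\ge1$ and $v\ge r_n^2$*

$$B_n(v)\ge c\,b_n(v).$$

*(b) Let the design be regular and fix $a>0$. There are constants $C_0$, $C_a$ and $n_0$ such that for $n\ge n_0$ and $C_0r_n^2\le v\le n^a$*

$$B_n(v)\le C_a\,b_n(v).$$

*This bound is attained by an estimate of the form (2.5).*

**Remark 2.3.** The function $b_n$ changes its behavior at $v=1/(nr_n)$. Up to this point it has the order $(nv)^{-\beta}$ known from the estimation of $p(x)$, and the bias has then reached $r_n^\beta$. By part (a), a further reduction by a factor $n^\varepsilon$ requires a variance that is exponential in a power of $n$.

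Every estimate with values in $[0,1]$ has variance at most one. For regular designs we therefore obtain

$$\inf_{0\le T\le1}\ \sup_{p\in\mathcal P}|E_pT-\theta(p)|\ \asymp\ n^{-\beta^2/(2\beta+1)}(\log n)^{-\beta(\beta+1)/(2\beta+1)} .\tag{2.8}$$

For $\beta=2$ the bias $n^{-4/5}$ is available at variance of order $n^{-3/5}$, and the order in (2.8) is $n^{-4/5}(\log n)^{-6/5}$. For $\beta=1$ it is $n^{-1/3}(\log n)^{-2/3}$, only a logarithmic factor below the minimax error.

**Remark 2.4.** The order $r_n^\beta$ can be understood as follows. A vertical shift of $p$ on a window of length $n^{-1/(2\beta+1)}$ can move the effective dose by $r_n$ and is hardly visible in the data. A bump of width $r_n$ and height $r_n^\beta$ changes the effective dose if it sits at the crossing point, and has no effect otherwise. An estimate with much smaller bias would have to respond to the bump in the first case and ignore it in the second. The proof shows that this requires a large variance, already at a single linear curve.

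**Remark 2.5.** The estimate (2.5) serves to identify the optimal order. Its tuning uses the parameters of $\mathcal P$, and we have not optimized the constants. We make no claim about its performance in small samples or its monotonicity in $\alpha$.

## 3 Combining several assays

Suppose that $M$ laboratories independently run an assay with the same curve $p$ and the same design of size $n$. For random doses this means the same dose distributions. Laboratory $i$ reports a number $T^{(i)}$ computed from its own data, and the rules may differ between laboratories. The error of the best average is

$$R_{n,M}=\inf_{T^{(1)},\dots,T^{(M)}}\ \sup_{p\in\mathcal P}\Big\{E_p\Big(\frac1M\sum_{i=1}^MT^{(i)}-\theta(p)\Big)^2\Big\}^{1/2}.$$

**Theorem 3.1.** *Put*

$$\rho_{n,M}=(nM)^{-\beta/(2\beta+1)}+r_n^\beta\,\{\log(e+M/n^{\beta-1})\}^{-\beta\gamma}.$$

*For the designs of Theorem 2.2(a) we have $R_{n,M}\ge c\rho_{n,M}$ for all $n$ and $M$. For a regular design and fixed $a>0$ we have $R_{n,M}\asymp\rho_{n,M}$ as $n\to\infty$, uniformly in $1\le M\le n^a$. In particular, for a regular design the rate $(nM)^{-\beta/(2\beta+1)}$ is attainable by averaging if and only if $M=O(n^{\beta-1})$.*

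**Example 3.2.** Banerjee, Durot and Sen (2019) averaged inverse isotonic estimates under a random design. For smooth curves they obtained the rate $(nM)^{-3/8}$ with $M=n^{1/3}$. For $\beta=2$ and a regular design, Theorem 3.1 gives the minimax rate $(nM)^{-2/5}$ with up to order $n$ laboratories, and this number cannot be increased.

These authors also found that the maximal risk of their average, over a suitable class of monotone curves, loses the cube root rate as soon as $M\to\infty$. For $\beta=1$, Theorem 3.1 yields

$$(nM)^{1/3}R_{n,M}\ge cM^{1/3}\{\log(e+M)\}^{-2/3}.$$

In the binary model such a loss therefore occurs whatever estimates are averaged. The theorem does not restrict procedures that pool information on the curve before inverting it [see Banerjee and Durot (2018)].

The independence of the doses in Theorem 2.2(a) cannot be dropped. Indeed, a design that is useless for a single assay allows a polynomially smaller bias than every fixed design.

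**Proposition 3.3.** *Draw one dose uniformly from $[0,1]$ and give it to all $n$ subjects. There is an estimate $T$ such that, uniformly in $p\in\mathcal P$,*

$$|E_pT-\theta(p)|=O\big((n\log n)^{-\beta/2}\big),\qquad \mathrm{Var}_p(T)\le\tfrac14+o(1),$$

*where expectation and variance include the random dose.*

## 4 Appendix: proofs

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The constants $c$, $C$ and $C_q$ may change from line to line, and $C_q$ may also depend on $q$.

### 4.1 Proof of Lemma 2.1.

We take $\kappa\le1$ with $A\kappa\le1/4$, and $n$ large. Until $A$ is fixed in Step 4, the constants $C$ and $C_q$ depend neither on $A$ nor on $\kappa$. With $\tau=h_r^\beta$, conditions (2.6) and (2.7) give

$$nh_r\tau^2=\ell,\qquad \tau\le\ell h_d,\qquad h_d\ge n^{-1/2},\qquad 
\tfrac12e^{-A\ell}h_d\le\eta_J\le e^{-A\ell}h_d .\tag{A.1}$$

In particular $\eta_J\ge n^{-3/4}/2$.

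For a function $F$ put $[F]_h=|F|+h|F'|$ if $\beta>1$, and $[F]_h=|F|$ if $\beta=1$. This quantity is nondecreasing in $h$ and satisfies $[FG]_h\le[F]_h[G]_h$ pointwise.

*Step 1: the local polynomial estimates.* Consider the estimate $\hat p(x)=\sum_iw_i(x)Y_i$ based on $I_{k,s}$, where $k\le\bar k$, with bandwidth $h\in[\eta_J,h_r]$. The odd indices are treated like the case $k=1$. With $z_i=(x_i-x)/h$ and $V(z)=(1,z,\dots,z^m)^T$,

$$w_i(x)=\frac k{nh}V(0)^T\Sigma(x)^{-1}V(z_i)\phi(z_i),\qquad 
\Sigma(x)=\frac k{nh}\sum_iV(z_i)V(z_i)^T\phi(z_i).$$

The $z_i$ have spacings of exact order $k/(nh)=o(1)$ and fill at least one of the intervals $[-1/2,0]$ and $[0,1/2]$. Comparison with the integral of $VV^T$ over that interval bounds the smallest eigenvalue of $\Sigma(x)$ from below. The $\nu$-th derivative of $\Sigma$ is $O(h^{-\nu})$. Hence

$$|w_i^{(\nu)}(x)|\le\frac{Ck}{nh^{1+\nu}}I\{|x_i-x|\le h\},\qquad \nu=0,\dots,3,$$

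and at most $Cnh/k$ of these indicators are nonzero.

Let $P_y$ be the Taylor polynomial of $p$ of degree $m$ at $y$. The weights reproduce polynomials of degree $m$, so

$$E\hat p(x)-P_y(x)=\sum_iw_i(x)(p-P_y)(x_i).$$

Differentiating in $x$ and then setting $x=y$ gives $|(E\hat p)^{(\nu)}(y)-P_y^{(\nu)}(y)|\le Ch^{\beta-\nu}$ for $\nu\le2$. By Hoeffding's inequality, $(\hat p-E\hat p)^{(\nu)}(x)$ is sub-Gaussian with variance factor $Ck/(nh^{1+2\nu})$. Thus, for all $x$ and $q\ge1$,

$$[E\hat p-p]_h(x)\le Ch^\beta,\qquad 
\big\|[\hat p-E\hat p]_h(x)\big\|_q\le C\sqrt{\frac{qk}{nh}} .\tag{A.2}$$

Suppose that $\beta>1$. The means of $\tilde p-p$, $\tilde p'-p'$ and $h_r\tilde p''$ tend to zero uniformly. Their centered versions have Lipschitz constants at most $C/h_r^2\le Cn^{2/3}$ and variance factors at most $C/(nh_r^3)\le Cn^{-\varepsilon}$, where $\varepsilon=(2\beta-2)/(2\beta+1)$. Moreover $|p(x)-\alpha|\ge\lambda/4$ for $x=0,1$. A union bound over a grid of mesh $1/n$ gives $P(\Omega^c)\le Cn\exp(-cn^\varepsilon)$. So for every $\beta\ge1$, $P(\Omega^c)$ tends to zero faster than any power of $n$.

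*Step 2: the smoothing bias.* Put $\theta_d=\int_0^1\Psi(p(x))dx$. Integration by parts and a substitution yield

$$\theta_d=\Psi(p(1))+\int_{(\alpha-p(1))/h_d}^{(\alpha-p(0))/h_d}p^{-1}(\alpha-h_du)K_d(u)\,du .$$

The slope of $p$ is at least $\lambda$, so $p^{-1}$ is Hölder smooth of order $\beta$, uniformly over $\mathcal P$. Replacing it by its Taylor polynomial at $\alpha$ causes an error $O(h_d^\beta)$. Both limits of integration have modulus at least $\lambda/(4h_d)$. Hence $\Psi(p(1))$ and the error from extending the integral to $\mathbb R$ are also $O(h_d^\beta)$. The moment conditions on $K_d$ now give

$$|\theta_d-\theta(p)|\le Ch_d^\beta .\tag{A.3}$$

*Step 3: three auxiliary bounds.* Define

$$Z=1+\frac{[\tilde p-E\tilde p]_{h_r}}{\tau},\qquad Z_k=Z+\sqrt{k/\ell},\qquad 
\omega(x)=\Big(1+\frac{|p(x)-\alpha|}{h_d}\Big)^{-2}.$$

Let $\mu$ be the measure on $[0,1]$ with density $\omega/h_d$ and additional unit masses at $0$ and $1$. It is non-random and has total mass at most $2+2/\lambda$. By (A.1) and (A.2),

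$$[p-\tilde p]_{h_r}\le C\tau Z,\qquad \|Z(x)\|_q\le C\big(1+\sqrt{q/\ell}\big).\tag{A.4}$$

Put $g_1(h)=1$ and $g_k(h)=\min(1,h_d/h)$ for $k\ge2$. We first show that on $\Omega$, for $k\ge1$, $h\le h_r$ and continuously differentiable $F$ (continuous $F$ if $\beta=1$),

$$\Big|\int_0^1\Psi^{(k)}(\tilde p)F\,dx\Big|\le C2^k\ell^3h_d^{1-k}g_k(h)\int Z^2[F]_h\,d\mu .\tag{A.5}$$

Two integrations by parts in the Fourier integral show that $|K_d^{(k)}(u)|\le C2^k(1+|u|)^{-2}$ for all $k\ge0$. The inequality $1+|s|\le(1+|t|)(1+|s-t|)$ and the bound $|p-\tilde p|\le C\ell h_dZ$ then give

$$|\Psi^{(k)}(\tilde p(x))|\le C2^k\ell^2h_d^{-k}Z^2(x)\,\omega(x),\qquad k\ge1 .\tag{A.6}$$

This proves (A.5) with $\ell^2$ in place of $\ell^3g_k(h)$, which suffices if $k=1$ or $h\le h_d$. It also suffices if $\beta=1$, because then $h\le\tau\le\ell h_d$ and so $g_k(h)\ge1/\ell$.

In the remaining case we write

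$$\int_0^1\Psi^{(k)}(\tilde p)F\,dx=\Psi^{(k-1)}(\tilde p)\frac F{\tilde p'}\,\Big|_0^1-\int_0^1\Psi^{(k-1)}(\tilde p)\Big(\frac F{\tilde p'}\Big)'dx .$$

On $\Omega$ we have $|(F/\tilde p')'|\le C[F]_h/h$, so (A.6) with $k-1$ bounds the last integral as required. At the two end points, $|\Psi^{(k-1)}(\tilde p)|\le C2^kh_d^{1-k}h_d^2$, and $h_d^2\le h_d/h$. This proves (A.5).

Secondly, put

$$W_k=\frac{\ell^3h_d^{1-k}\tau^k}{k!}\int Z_k^{k+2}d\mu .$$

Minkowski's inequality, (A.1) and (A.4) give

$$\|W_k\|_q\le\frac{\tau\ell^2C_q^k}{k!}\,\ell^k(1+k/\ell)^{k/2}
\le\tau\ell^2C_q^k\Big\{\frac{\ell^k}{k!}+\frac{\ell^{k/2}}{\sqrt{k!}}\Big\},$$

where we used $k^k\le e^kk!$. By the Cauchy–Schwarz inequality, $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$. Hence for every $\Gamma>0$ and $q\ge1$ there is a constant $C_{\Gamma,q}$ such that

$$\sum_{k\ge1}\Gamma^k\|W_k\|_q\le\tau\exp(C_{\Gamma,q}\,\ell).\tag{A.7}$$

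Thirdly, for $\mathbf j\in\mathbb N_0^k$ write $|\mathbf j|=\sum_sj_s$ and $j^*=\max_sj_s$. We claim that

$$\sum_{|\mathbf j|>J}2^{-\beta|\mathbf j|}g_k(\eta_{j^*})\le C^ke^{A\ell/4}2^{-\beta J},\qquad 
\sum_{|\mathbf j|\le J}2^{|\mathbf j|/2}g_k(\eta_{j^*})\le C^ke^{A\ell/4}2^{J/2}.\tag{A.8}$$

For $k=1$ these are geometric sums. For $k\ge2$, delete one maximal entry of $\mathbf j$, call the remaining vector $\mathbf j'$, and put $t=|\mathbf j|-J$. By (A.1),

$$g_k(\eta_{j^*})\le(h_d/\eta_{j^*})^{1/4}\le2e^{A\ell/4}2^{(j^*-J)/4}=2e^{A\ell/4}\,2^{t/4}\,2^{-|\mathbf j'|/4}.$$

The vector $\mathbf j$ is determined by the deleted position, $\mathbf j'$ and $t$. Summation over the first two gives at most the factor $k(1-2^{-1/4})^{1-k}$. The remaining series $\sum_{t\ge1}2^{-(\beta-1/4)t}$ and $\sum_{t\le0}2^{3t/4}$ converge, which proves (A.8).

*Step 4: the bias.* By (2.3) we have on $\Omega$

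$$\theta^*-\theta_d=\sum_{k=1}^{\bar k}(\hat S_k-S_k)-\sum_{k>\bar k}S_k .\tag{A.9}$$

By (A.4) and (A.5), $|S_k|\le C^kW_k$ on $\Omega$. So by (A.7), the last sum contributes at most $2^{-\bar k}\tau e^{C\ell}$ to the bias. This tends to zero faster than any power of $n$.

Let $E_*$ denote conditional expectation given the observations with odd index. These observations determine $\Omega$ and $W_k$. Put $d^{k,s}_j=E_*D^{k,s}_j$ for $0\le j\le J$, and $d^{k,s}_{J+1}=p-E\hat p^{k,s}_J$. By telescoping, (A.2) and (A.4),

$$\sum_{j=0}^{J+1}d_j^{k,s}=p-\tilde p,\qquad [d_j^{k,s}]_{\eta_j}\le C\tau Z\,2^{-\beta j}.$$

The $k$ factors in (2.4) are conditionally independent. Therefore

$$S_k-E_*\hat S_k=\frac1{k!}\sum_{\substack{\mathbf j\in\{0,\dots,J+1\}^k\\|\mathbf j|>J}}\int_0^1\Psi^{(k)}(\tilde p)\prod_{s=1}^kd^{k,s}_{j_s}\,dx .$$

Apply (A.5) with $h=\eta_{j^*}$ to each term and use (A.8). On $\Omega$ this gives

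$$|S_k-E_*\hat S_k|\le C^kW_k\,e^{A\ell/4}2^{-\beta J}.$$

Since $\tau2^{-\beta J}=\eta_J^\beta\le e^{-A\ell}h_d^\beta$, it follows from (A.7) that

$$\sum_{k=1}^{\bar k}\big|E[(\hat S_k-S_k)I_\Omega]\big|\le h_d^\beta\exp(C\ell-3A\ell/4).$$

We now fix $A\ge4C/3$. Together with (A.3) and the bound for $P(\Omega^c)$, we obtain $|E\theta^*-\theta(p)|\le Ch_d^\beta$.

*Step 5: moments and truncation.* By (A.1), (A.2) and (A.4),

$$\big\{E_*[D^{k,s}_j]_{\eta_j}^q(x)\big\}^{1/q}\le C_q\tau Z_k(x)\,2^{j/2}.$$

Apply (A.5) to each term of (2.4). Minkowski's inequality, conditional independence and (A.8) give, on $\Omega$,

$$\{E_*|\hat S_k|^q\}^{1/q}\le C_q^kW_k\,e^{A\ell/4}2^{J/2}.$$

Note that $h_d^\beta\le\tau\le\tau2^{J/2}=\{\ell/(n\eta_J)\}^{1/2}$. Hence (A.1), (A.3), (A.7), (A.9) and the bound for $P(\Omega^c)$ imply

$$\|\theta^*-\theta(p)\|_q\le e^{C_q\ell}(nh_d)^{-1/2},\tag{A.10}$$

where $C_q$ does not depend on $\kappa$. Truncation to $[0,1]$ does not increase the distance to $\theta(p)$, so the case $q=2$ gives the variance bound.

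Finally take $q=8\beta$, and choose $\kappa$ so small that also $\kappa C_q\le1/8$. The right-hand side of (A.10) is then at most $n^{-1/8}$. Since $\theta(p)\in[1/4,3/4]$,

$$E|\hat\theta-\theta^*|\le4^{q-1}E|\theta^*-\theta(p)|^q\le Cn^{-\beta}\le Ch_d^\beta .$$

The bias bound therefore carries over to $\hat\theta$. $\square$

### 4.2 Proof of Theorem 2.2.

*(a)* Denote the doses by $X_1,\dots,X_n$. Let $T$ have maximal variance at most $v$ and maximal absolute bias $B$. Let $H\in(0,1]$ and $0<h\le n^{-1/(2\beta+1)}$ be numbers to be chosen below.

The function $N_h(x)=\sum_iP(|X_i-x|\le h)$ has integral $2nh$ over $\mathbb R$. The average of $N_H/(nH)+N_h/(nh)$ over $[1/3,2/3]$ is therefore at most $12$. So there is a point $x_*\in[1/3,2/3]$ with

$$N_H(x_*)\le12nH,\qquad N_h(x_*)\le12nh .$$

Put $t_0=\delta H^\beta$ and $\Delta=\delta h^\beta$. For $|t|\le t_0$ and $\epsilon\in\{0,1\}$ define

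$$p_{t,\epsilon}(x)=\alpha+\alpha_0\Big\{x-x_*-t\,\phi\Big(\frac{x-x_*}H\Big)-\epsilon\Delta\,\phi\Big(\frac{x-x_*}h\Big)\Big\}.$$

The linear curve $p_0=p_{0,0}$ has slope $\alpha_0\in(\lambda,L)$ and values in $[\alpha_0/3,1-\alpha_0/3]$. Both perturbations have Hölder norms of order $\beta$, and Lipschitz constants, bounded by $C\delta$. Hence all $p_{t,\epsilon}$ belong to $\mathcal P$ if the constant $\delta\le1/24$ is small enough. Direct substitution shows that

$$\theta(p_{t,0})=x_*+t,\qquad \theta(p_{0,1})=x_*+\Delta,\qquad \theta(p_{t,1})=x_*+t\ \text{ if }|t|\ge h .$$

Thus the function $G(t)=E_{p_{t,1}}T-E_{p_{t,0}}T$ satisfies

$$G(0)\ge\Delta-2B,\qquad |G(t)|\le2B\quad(h\le|t|\le t_0).\tag{A.11}$$

We next bound $G$ in the complex plane. Put $\sigma^2=p_0(1-p_0)$ and $\xi_i=\{Y_i-p_0(X_i)\}/\sigma(X_i)$. The likelihood ratio of $p_{t,\epsilon}$ with respect to $p_0$ is

$$\Lambda_{t,\epsilon}=\prod_{i=1}^n\{1-(tu_i+\epsilon u_i')\xi_i\},$$

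where

$$u_i=\frac{\alpha_0\,\phi((X_i-x_*)/H)}{\sigma(X_i)},\qquad 
u_i'=\frac{\alpha_0\Delta\,\phi((X_i-x_*)/h)}{\sigma(X_i)} .$$

Since $\alpha_0^2/\sigma^2\le2$, we have $\sum_iEu_i^2\le24nH$ and $\sum_iE(u_i')^2\le24nh\Delta^2$.

The function $F(t,\epsilon)=E_{p_0}[(T-E_{p_0}T)\Lambda_{t,\epsilon}]$ is a polynomial of degree at most $n$, and $G(t)=F(t,1)-F(t,0)$. Under $p_0$ the factors of $\Lambda_{t,\epsilon}$ are independent, and $\xi_i$ has conditional mean zero and variance one given $X_i$. For complex $t$ and $\epsilon$ the Cauchy–Schwarz inequality therefore gives

$$|F(t,\epsilon)|\le\sqrt v\,\prod_{i=1}^n\big(1+E|tu_i+\epsilon u_i'|^2\big)^{1/2}
\le\sqrt v\,\exp\big(24nH|t|^2+24nh\Delta^2|\epsilon|^2\big).$$

Apply the Schwarz lemma to $\epsilon\mapsto F(t,\epsilon)-F(t,0)$ on the disc of radius $(nh\Delta^2)^{-1/2}>1$. With $C_1=2e^{24}$ we obtain

$$|G(t)|\le C_1\Delta\sqrt{nhv}\,\exp(24nH|t|^2),\qquad t\in\mathbb C .\tag{A.12}$$

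We use this bound twice. First take $H=1$ and $h=1/(4C_1^2nv)$, which is allowed because $v\ge r_n^2$. Then $G(0)\le\Delta/2$, and (A.11) yields

$$B\ge\Delta/4\ge c\,(nv)^{-\beta}.\tag{A.13}$$

Secondly, for a large constant $C_2$, take

$$\ell=\min\{n,\lceil C_2\log(e+nr_nv)\rceil\},\qquad H=(\ell/n)^{1/(2\beta+1)},\qquad 
h=\frac{t_0}{4\ell}=\frac\delta4\,r_n\ell^{-\gamma}.$$

This is allowed because $h\le r_n\le n^{-1/(2\beta+1)}$. Let $Q$ be the Taylor polynomial of $G$ of degree $\ell$ at zero. If $\ell=n$, then $Q=G$. Otherwise, Cauchy's estimates on the circle $|t|=2t_0$ and (A.12) give

$$\max_{|t|\le t_0}|G(t)-Q(t)|\le C_1\Delta\sqrt{nr_nv}\;e^{96\delta^2\ell}\,2^{-\ell}
\le C_1\Delta\sqrt{nr_nv}\;e^{-\ell/2}\le\Delta/6,$$

provided $C_2$ is large enough.

Write $\|Q\|$ for the maximum of $|Q|$ on $[-t_0,t_0]$. Bernstein's inequality for polynomials of degree at most $\ell$ states that $|Q'(t)|\le\ell\|Q\|(t_0^2-t^2)^{-1/2}$ for $|t|<t_0$. On $[-h,h]$ this is at most $2\ell\|Q\|/t_0=\|Q\|/(2h)$. Every point of $[-h,h]$ is within distance $h$ of an end point. So (A.11) implies

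$$\|Q\|\le2B+\Delta/6+\|Q\|/2 .$$

Consequently

$$\Delta-2B-\Delta/6\le Q(0)\le4B+\Delta/3,$$

that is,

$$B\ge\Delta/12\ge c\,r_n^\beta\{\log(e+nr_nv)\}^{-\beta\gamma}.$$

Together with (A.13), this proves (a).

*(b)* Let $C$ be the constant of Lemma 2.1 and put $C_0=e^{C+1}$.

If $nr_nv\le C_0$, take $\ell=1$ and $h_d=C_0/(nv)$. Then $r_n\le h_d\le n^{-1/(2\beta+1)}$, so (2.6) holds. The variance is at most $v$ and the bias is $O((nv)^{-\beta})$.

If $nr_nv>C_0$, take

$$\ell=\min\Big\{\kappa\log n,\ \frac{\log(nr_nv)}{C+1}\Big\},\qquad h_d=h_r^\beta/\ell=r_n\ell^{-\gamma}.$$

The variance is at most $e^{(C+1)\ell}/(nr_n)\le v$, and the bias is $O(r_n^\beta\ell^{-\beta\gamma})$. Since $v\le n^a$, we have $\ell\asymp\log(e+nr_nv)$ with constants depending on $a$. $\square$

### 4.3 Proof of Theorem 3.1.

Put $z=M/n^{\beta-1}$ and $v=M\rho_{n,M}^2$, so that $v\ge r_n^2$. Then

$$\rho_{n,M}=r_n^\beta\big[z^{-\beta/(2\beta+1)}+\{\log(e+z)\}^{-\beta\gamma}\big],\qquad 
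nr_nv=z\,(\rho_{n,M}/r_n^\beta)^2 .$$

For $z\le1$ we have $nr_nv\asymp z^{1/(2\beta+1)}$. For $z\ge1$ we have $z^{1/(2\beta+1)}\le nr_nv\le4z$. In both cases (1.3) gives

$$b_n(v)\asymp b_n(C_0v)\asymp\rho_{n,M}.$$

For the upper bound, let each laboratory use the estimate of Theorem 2.2(b) with variance at most $C_0v$. The mean squared error of the average is $O(b_n^2(C_0v)+v/M)=O(\rho_{n,M}^2)$.

For the lower bound, consider rules whose average has maximal root mean squared error $R$. We may assume $R\le\rho_{n,M}$. Apply all $M$ rules to the data of one assay and call the mean of the results $T$. It has the same expectation as the original average, so its absolute bias is at most $R$. By convexity and the independence of the laboratories,

$$\mathrm{Var}_p(T)\le\frac1M\sum_{i=1}^M\mathrm{Var}_p(T^{(i)})\le MR^2\le v .$$

Theorem 2.2(a) gives $R\ge cb_n(v)\ge c\rho_{n,M}$. Finally, $\rho_{n,M}(nM)^{\beta/(2\beta+1)}$ is bounded if and only if $z$ is bounded. $\square$

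### 4.4 Proof of Proposition 3.3.

Let $X$ be the common dose. Put $\ell=\kappa\log n$, $h_d=(n\ell)^{-1/2}$ and $\tau=\ell h_d$. Let $\tilde Y$ be the mean of the responses with odd index and $\bar Y_{k,s}$ the mean over $I_{k,s}$. Define

$$T=\sum_{k=0}^{\bar k}\frac{\Psi^{(k)}(\tilde Y)}{k!}\prod_{s=1}^k(\bar Y_{k,s}-\tilde Y).$$

Condition on $X=x$. The variable $Z=1+|\tilde Y-p(x)|/\tau$ satisfies the moment bound in (A.4), and (A.6) holds with $\tilde Y$ in place of $\tilde p(x)$. Given also $\tilde Y$, the factors $\bar Y_{k,s}-\tilde Y$, $s=1,\dots,k$, are independent. They have mean $p(x)-\tilde Y$ and $L^2$ norm at most $C\tau Z_k$.

We compare $T$ with the Taylor series of $\Psi(p(x))$ at $\tilde Y$ and sum as in (A.7). This gives

$$|E[T\mid X=x]-\Psi(p(x))|\le2^{-\bar k}e^{C\ell},\qquad 
E\big[\{T-\Psi(p(x))\}^2\mid X=x\big]\le e^{C\ell}\omega^2(x).$$

Integrating the first bound over $x$ and using (A.3) shows that the bias is $O(h_d^\beta)$. The integral of the second bound is $O(h_de^{C\ell})$, which tends to zero if $\kappa$ is small. Finally,

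$$E\big\{\Psi(p(X))-I\{X\le\theta(p)\}\big\}^2=O(h_d),$$

and the indicator has variance at most $1/4$. $\square$
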